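# Drunk and sober classes in the Pub Dilemma with individual consumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Pub Dilemma, drinking shifts the game that a player perceives from a Prisoner's Dilemma toward a Harmony game. The model was defined with each player responding to the beer she receives. It was analyzed with everyone responding to the average consumption, which predicts full cooperation or full defection. We determine the long-run behavior under the individual rule, in an infinite well-mixed population with proportional imitation and the original sobering rate $\mu=1/2$. For every such pair of games, and every initial distribution with both strategies present and nobody fully drunk or fully sober, the population converges to a point on an explicit curve of fixed points. Almost every player tends to complete intoxication or complete sobriety. We give an exact criterion for consensus, which fails for an open and dense set of initial distributions. At the parameters of the original example, more than half of the initial conditions with identical perceptions lead to permanent coexistence of cooperators and defectors. This fraction tends to one as the sensitivity of perceptions grows.

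## I. Introduction

Evolutionary game theory usually treats payoffs as fixed, although behavior often changes the incentives that produced it. When this feedback passes through one variable shared by everyone, such as a common resource, the result is a planar system whose bistability and oscillations are well understood [2,3].

The drunk games of Antonioni, Martinez-Vaquero, Mathis, Peel and Stella [1] place the feedback inside the individual. In their leading example, the Pub Dilemma, a player's perception responds to the beer that she herself receives. However, both the analysis and the agent-based model in [1] replace her consumption by the population average. The two differ even in an infinite population, because a player who buys rounds receives more beer than one who does not. What happens when everyone drinks her own beer?

The closest earlier work is that of Hauert, Saade and McAvoy [4]. Their players occupy private patches of two possible qualities, which cooperators restore and defectors degrade. They study the resulting three differential equations by local stability analysis and numerically, and find coexistence supported by the covariance between strategy and patch. We also use that covariance. For players with fixed personal payoffs who imitate the highest earner, mixed equilibria occur where cooperators of one type earn as much as defectors of another [5,6]. Fixed subjective payoffs can also polarize strategies [7]. In opinion dynamics, prescribed zealots obstruct consensus [8], and the accumulation of log-odds produces extremists [9]. A recent kinetic model of opinion games has been solved for two strategies and constant payoffs, leaving open the stability of its segregated states when payoffs depend on individual states [10]. We know of no previous convergence theorem for a drunk game with individual consumption, whose state is an entire distribution of perceptions.

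Here we prove such a theorem for every coupling of a sober Prisoner's Dilemma to an intoxicated Harmony game, with $\mu=1/2$. The outcome differs qualitatively from the prediction of [1]. An initially homogeneous population can split permanently into a drunk class and a sober class, between which imitation follows a Snowdrift game.

We first define the model (Sec. II) and then find its new fixed points and study their stability (Sec. III). Next we prove global convergence (Sec. IV) and determine when consensus occurs (Sec. V). We close with the scope of the results (Sec. VI).

## II. Individual consumption in the Pub Dilemma

### A. The model

Each player has a strategy $s$, equal to $1$ for cooperation and $0$ for defection, and a perception $\alpha\in[0,1]$. In each encounter she perceives the game $G_2$ with probability $\alpha$, and $G_1$ otherwise. Both games have $R=1$ and $P=0$. Throughout, $G_1$ is a Prisoner's Dilemma and $G_2$ is a Harmony game:
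$$S_1<0<S_2,\qquad T_2<1<T_1. \tag{1}$$
The *standard payoffs* are those of [1]: $S_1=-\frac12$, $T_1=\frac32$ and $S_2=T_2=\frac12$.

Write $S(\alpha)=(1-\alpha)S_1+\alpha S_2$, and define $T(\alpha)$ likewise. Let $x$ be the fraction of cooperators. Averaged over encounters, the payoff of a cooperator with perception $a$ minus that of a defector with perception $b$ is
$$\Delta(a,b)=(1-x)S(a)+x\,[1-T(b)].$$

A *state* is a probability law $\nu$ for $(s,\alpha)$. We write $w$ for its mean perception. As in [1], a player samples another and copies her at a rate equal to the positive part of the difference between their perceived payoffs. Defectors and cooperators therefore switch at the respective rates
$$A(b)=\int[\Delta(a,b)]_+\,\nu(1,\mathrm da),\qquad B(a)=\int[\Delta(a,b)]_-\,\nu(0,\mathrm db),$$
where $[y]_\pm=\max(\pm y,0)$. The function $A$ is nondecreasing and $B$ is nonincreasing. Both are bounded by $M=\max_{a,b,x}|\Delta|$. Moreover,
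$$\dot x=\iint\Delta(a,b)\,\nu(1,\mathrm da)\,\nu(0,\mathrm db),\qquad |\dot x|\le Mx(1-x). \tag{2}$$

The individual rule of [1] is $\dot\alpha=\kappa\alpha(1-\alpha)(b_T-\mu)$, with sensitivity $\kappa>0$ and sobering rate $\mu\in(0,1)$. The beer received against a partner with strategy $s'$ is $b_T=(s+s')/2$, which averages to $(s+x)/2$. In terms of $z=\ln[\alpha/(1-\alpha)]$ and $k=\kappa/2$,
$$\dot z=v_s:=k\,(s+x-2\mu). \tag{3}$$
Replacing $s$ by $x$ in Eq. (3) gives the averaged rule studied in [1]. Under that rule identical perceptions remain identical.

A solution $\nu_t$ is the law of a player who follows Eq. (3) and switches at the rates generated by $\nu_t$ itself. The rates and the drift of $\alpha$ are Lipschitz in $\alpha$, in $\mu$, and in $\nu$ for the Wasserstein distance. Couple players in two prescribed environments so that they switch together whenever possible. Their mean distance $D$ satisfies $\dot D\le C[D+\operatorname{dist}(\nu_t,\nu_t')+|\mu-\mu'|]$. The usual Picard and Grönwall argument [11] gives a unique solution, jointly continuous in $(t,\nu_0,\mu)$, on the compact space of states with the weak topology.

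We call an initial state *admissible* if $0<x_0<1$ and $0<\alpha_0<1$ almost surely.

The *mirror symmetry* $(s,\alpha,\mu)\mapsto(1-s,1-\alpha,1-\mu)$ will halve our case distinctions. It produces the same model with $S'(\alpha)=T(1-\alpha)-1$ and $T'(\alpha)=1+S(1-\alpha)$. It preserves Eq. (1) and fixes the standard payoffs.

### B. A hidden Snowdrift game

Take the standard payoffs and $\mu=\frac12$, so that
$$\Delta(a,b)=(1-x)(a-\tfrac12)+x(b-\tfrac12). \tag{4}$$
Start at the saddle point of the averaged model, $x_0=\alpha_0=\frac12$. Cooperators move along $z=\kappa t/4$ and defectors along $z=-\kappa t/4$. Their payoffs remain equal, so nobody switches. Half of the pub becomes drunk and pays, while the other half becomes sober and does not.

To see why such a division can last, write $\Delta_{ij}=\Delta(i,j)$ for $i,j\in\{0,1\}$, regarded as a function of $x$. For any payoffs satisfying Eq. (1), $\Delta_{11}>0>\Delta_{00}$ on $[0,1]$. The comparison between a drunk cooperator and a sober defector is
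$$\Delta_{10}=(S_2+T_1-1)(x^*-x),\qquad x^*=\frac{S_2}{S_2+T_1-1}.$$
This is the payoff difference of the Snowdrift game $(T_1,S_2)$, which pushes $x$ toward $x^*$.

## III. Drunk and sober classes

### A. A curve of new fixed points

Let $\mathcal C_w$ be the invariant set of states in which a fraction $w$ has $\alpha=1$ and the rest have $\alpha=0$. Let $\mathcal C=\bigcup_w\mathcal C_w$. Denote the masses of drunk defectors and sober cooperators by $p$ and $q$. The drunk cooperators have mass $c=w-p$, the sober defectors have mass $d=1-w-q$, and $x=w-p+q$. Then
$$\begin{aligned}
\dot p&=cd\,[\Delta_{10}]_- -pc\,\Delta_{11}-pq\,[\Delta_{01}]_+,\\
\dot q&=cd\,[\Delta_{10}]_+ -qd\,|\Delta_{00}|-pq\,[\Delta_{01}]_-.
\end{aligned} \tag{5}$$

Put $r(x)=[\Delta_{10}]_-/\Delta_{11}$. This function vanishes on $[0,x^*]$. On $[x^*,1]$ it is an increasing ratio of affine functions. For $w\ge x^*$ there is therefore a unique $X=X(w)\in[x^*,1]$ with
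$$1-w=\frac{1-X}{1+r(X)}=\frac{(1-X)\,\Delta_{11}(X)}{X\,(T_1-T_2)}.$$
Equation (5) has the fixed point
$$\sigma_w:\qquad q=0,\qquad p=p^*:=w-X=(1-w)\,r(X).$$

For $w\le x^*$ we define $\sigma_w$ and $X(w)$ by mirror symmetry. The definitions agree at $w=x^*$. The curve $w\mapsto\sigma_w$ is continuous, and its cooperation level $X(w)$ increases strictly from $0$ to $1$. Its endpoints are the two consensus states of [1]. For the standard payoffs,
$$X(w)=\frac{2w}{1+2w}\quad(w\le\tfrac12),\qquad X(w)=\frac1{3-2w}\quad(w\ge\tfrac12).$$

**Lemma 1.** *The point $\sigma_w$ is asymptotically stable within $\mathcal C_w$. For $0<w<1$ it attracts every state of $\mathcal C_w$ with $c,d>0$. For $w=1$ it attracts those with $x>0$, and for $w=0$ those with $x<1$.*

*Proof.* For $w\in\{0,1\}$ we have the replicator equation of $G_1$ or $G_2$. By symmetry it remains to treat $x^*\le w<1$. Set $W=\max(p-p^*,q)\ge0$.

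- If $W=p-p^*$, then $x\le X$, so $d\,r(x)\le p^*$. Hence $\dot p\le-c\,\Delta_{11}W$, where $c=X-W$.
- If $W=q$, then $x\ge X\ge x^*$. Hence $\dot q\le-d\,|\Delta_{00}|W$, where $d=1-w-W$.

Thus $W$ is nonincreasing. Positive values of $c$ and $d$ remain positive because the switching rates are bounded. Also, $c$ is nondecreasing along the times of the first case, and $d$ along the times of the second. It follows that $W\to0$ exponentially.

Finally, when $p<p^*$ we have $x\ge c>X$, and Eq. (5) gives
$$\dot p\ge X\,\Delta_{11}(x)\,(p^*-p)-2MW.$$
So $[p^*-p]_+$ tends to zero, and it stays small if it and $W$ start small. ∎

### B. Stability of the new fixed points

We must also allow perceptions to move. For $j\in\{0,1\}$ with $A(j)+B(j)>0$, define
$$V_j=k\left(\frac{A(j)}{A(j)+B(j)}+x-2\mu\right).$$
This is the mean velocity of $z$ for a player with $\alpha$ near $j$, when the population is held fixed. We say that a state *retains* class $0$ if $V_0<0$, and retains class $1$ if $V_1>0$.

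At $\sigma_w$ with $x^*\le w<1$, we have $A(0)=0<B(0)$ and $pA(1)=cB(1)$, with $A(1)>0$. Hence
$$V_0=k(X-2\mu),\qquad V_1=k(X+X/w-2\mu). \tag{6}$$
Every state with $x=1$ has $A(1)=1-T_2$ and $B(1)=0$, and so retains class $1$.

**Lemma 2.** *Suppose that $\bar\nu$ retains class $0$. There are $\lambda,L>0$ and a neighborhood $N$ of its values of $(x,A(0),B(0),\mu)$ with the following properties.*

*(a) If these quantities stay in $N$ during $[t',t]$, then for $\ell\ge L$,*
$$\Pr\Big(\sup_{[t',t]}z\ge-\ell\ \Big|\ s_{t'},z_{t'}\Big)\le2e^{\lambda(z_{t'}+\ell)}.$$

*(b) If a sequence of such solution segments has initial states tending to $\nu'$ and final states tending to $\nu$, then $\nu(\alpha=0)\ge\nu'(\alpha=0)$.*

*The mirror statements hold for class $1$.*

*Proof.* Let $\gamma=k/[A(0)+B(0)]$, evaluated at $\bar\nu$, and let $f=e^{\lambda z}(1+\lambda\gamma s)$. The player's generator applied to $f$ equals $\lambda e^{\lambda z}$ times
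$$v_0+\gamma A(\alpha)\quad(s=0),\qquad(1+\lambda\gamma)v_1-\gamma B(\alpha)\quad(s=1).$$
At $\bar\nu$, with $\alpha=\lambda=0$, both expressions equal $V_0<0$. They remain negative for $z\le-L$ if $L$ is large and both $N$ and $\lambda\le1/\gamma$ are small. Thus $f$ is a supermartingale until $z$ reaches $-\ell$, and optional stopping gives (a).

For $\ell'>\ell\ge L$, part (a) and the portmanteau theorem give
$$\nu(z\le-\ell)\ge\big(1-2e^{-\lambda(\ell'-\ell)}\big)\,\nu'(\alpha=0).$$
Let $\ell'\to\infty$ and then $\ell\to\infty$ to obtain (b). ∎

**Theorem 1.** *Let $\mu\in(0,1)$, and suppose that $\sigma_w$ retains each of its nonempty classes. Then $\sigma_w$ is Lyapunov stable among all states. More precisely, a solution stays forever in any prescribed neighborhood of $\sigma_w$ if its initial state is close enough to $\sigma_w$ and its sobering rate is close enough to $\mu$.*

*Proof.* Take a closed ball $U$ about $\sigma_w$, small enough that Lemma 2 applies in $U$ to each nonempty class and that $K=U\cap\mathcal C_w$ lies in the basin from Lemma 1. An asymptotically stable point attracts compact subsets of its basin uniformly. So for some $\theta$, the time-$\theta$ map sends $K$ into the open ball.

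Suppose that solutions with initial states tending to $\sigma_w$, and sobering rates tending to $\mu$, first reach the sphere bounding $U$ at times $t_n$. By continuity, $t_n\to\infty$. Let $\nu\in U$ be a limit point of their states at times $t_n-\theta$. Lemma 2(b) gives $\nu(\alpha=1)\ge w$ and $\nu(\alpha=0)\ge1-w$, so $\nu\in K$. But the time-$\theta$ image of $\nu$ lies on the sphere, a contradiction. ∎

For the standard payoffs and $\mu=\frac12$, **every** $\sigma_w$ is stable. Indeed, for $\frac12\le w<1$ we have $X<1\le2X<X+X/w$, so Eq. (6) gives $V_0<0<V_1$. The case $w=1$ was noted above, and the rest follows by symmetry. The evenly divided state $\sigma_{1/2}$ is stable throughout $\frac14<\mu<\frac34$.

## IV. Long-run dynamics of perceptions

The curve $\sigma_w$ accounts for all long-run outcomes.

**Theorem 2.** *Assume Eq. (1), $\kappa>0$ and $\mu=\frac12$. For every admissible initial state there is $w_\infty\in[0,1]$ such that*
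$$\nu_t\to\sigma_{w_\infty},\qquad x_t\to X(w_\infty).$$
*A player's perception tends to $1$ with probability $w_\infty$ and to $0$ with probability $1-w_\infty$.*

We keep these assumptions throughout the section. Thus $v_1=kx$ and $v_0=-k(1-x)$.

### A. Loss of intermediate perceptions

The first step uses the fact that two players can be coupled so that their gap in $z$ never shrinks. We combine this with the idea of proving anticoncentration by a perturbation that is small in total variation, for which see Chatterjee [12].

**Lemma 3.** *If $x_t$ tends neither to $0$ nor to $1$, then $\Pr(|z_t|\le L)\to0$ for every $L$.*

*Proof.* Since $x$ is Lipschitz, the hypothesis implies $\int_0^\infty x\,\mathrm dt=\int_0^\infty(1-x)\,\mathrm dt=\infty$.

Fix $\delta>0$. Introduce a test player $(\tilde s,\tilde z)$ with the same initial state and the same environment $\nu_t$, but multiply the rate of her $n$th switch to cooperation by $1+\delta/n$. Each path is the same function of its initial state and a family of independent exponential clocks. The modification changes the rate of the $n$th clock for switching to cooperation from $1$ to $1+\delta/n$. The relative entropy of the two path laws is therefore at most
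$$\sum_{n\ge1}\left[\frac\delta n-\ln\Big(1+\frac\delta n\Big)\right]\le\delta^2.$$
By Pinsker's inequality, their total variation distance is at most $\delta$.

Couple the players as follows. When their strategies agree, they switch together at the smaller of their two rates, and the player with the larger rate switches alone at the excess rate. Otherwise they switch independently. Monotonicity of $A$ and $B$ preserves the inequalities $\tilde s\ge s$ and $\tilde z\ge z$. The gap $\tilde z-z$ equals $k$ times the time spent with different strategies.

Just before the test player's $n$th switch to cooperation, both players defect. Given the time of that switch and the earlier history, she switches alone with probability at least $\delta/(n+\delta)$. The strategies then stay different for one unit of time with probability at least $e^{-2M}$. By the conditional Borel–Cantelli lemma, $\tilde z-z\to\infty$ almost surely on the event that she switches infinitely often. If she switches finitely often, the two divergent integrals give $|\tilde z|\to\infty$.

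In either case the event $\{-L\le z_t\le\tilde z_t\le L\}$ fails for all large $t$. Hence
$$\Pr(z_t\le L)\le\Pr(\tilde z_t\le L)+\delta\le\Pr(z_t<-L)+\delta+o(1).$$
Since $\delta$ is arbitrary, the lemma follows. ∎

### B. Convergence of the population

If $x_t\to1$, then $\mathbb E|\dot z_t-k|\to0$, so $z_t/t\to k$ in probability and $\nu_t\to\sigma_1$. The case $x_t\to0$ is symmetric. Assume that neither occurs.

Let $\Omega$ be the set of limit points of $\nu_t$. It is compact, and the dynamics maps it onto itself. Lemma 3 gives $\Omega\subset\mathcal C$.

*Step 1: the covariance $Q=\operatorname{Cov}(s,\alpha)$ is nonnegative on $\Omega$.* Both $Q$ and $\dot Q$ are continuous functions of the state. On $\mathcal C$ we have $Q=c-xw=cd-pq$. Using $\dot c=pA(1)-cB(1)$ and $\dot q=d\,A(0)-qB(0)$, we obtain
$$\dot Q=-[A(0)+B(1)]\,Q+(1-w)p\,[A(1)-A(0)]+wq\,[B(0)-B(1)].$$
If $Q<0$, then $p,q>0$, and $\dot Q>0$ unless all four rates vanish. They vanish only if $c=d=0$ and $\Delta_{01}=0$. These conditions determine a single state $I$, in which the drunk defect and the sober cooperate.

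Suppose that $\liminf Q_t<0$. If $Q_t$ does not converge, it crosses some negative level other than $Q(I)$ downward at arbitrarily late times. This yields a point of $\Omega\setminus\{I\}$ with $Q<0$ and $\dot Q\le0$, which is impossible. If $Q_t$ converges, invariance gives $\dot Q=0$ on $\Omega$, so $\nu_t\to I$.

To exclude this last possibility, take $\psi(z)=\ln\cosh(z/2)\ge0$, for which $\psi'=\alpha-\frac12$. Then
$$\frac{\mathrm d}{\mathrm dt}\mathbb E[\psi(z_t)-\psi(z_0)]=k\,\mathbb E\big[(\alpha-\tfrac12)(s+x-1)\big].$$
At $I$ the right side is $-\frac k2[x^2+(1-x)^2]<0$, so the expectation would decrease linearly. But $\psi(z_t)-\psi(z_0)\ge-\min\{\psi(z_0),kt\}$, whose mean is $o(t)$ by dominated convergence. This proves Step 1.

Since $c=xw+Q$ and $d=(1-x)(1-w)+Q$, Lemma 1 now shows that every $\nu\in\Omega$ with $0<x<1$ is attracted to $\sigma_{w(\nu)}$.

*Step 2: on $\Omega$, $x=1$ implies $w=1$, and $x=0$ implies $w=0$.* We use a last-exit argument of the kind familiar from persistence theory [13]. Suppose that $t_n\to\infty$ and $\nu_{t_n}\to\nu$, with $x(\nu)=1$ and $w(\nu)<1$. Choose $\varepsilon>0$ so small that Lemma 2 applies to class $1$ whenever $x\ge1-\varepsilon$, and that
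$$X(w(\nu))<1-\varepsilon,\qquad\liminf x_t<1-\varepsilon.$$

Let $t_n'$ be the last time before $t_n$ at which $x=1-\varepsilon$. Then $t_n'\to\infty$, and Eq. (2) gives $t_n-t_n'\to\infty$. Along a subsequence, $\nu_{t_n'}\to\nu'\in\Omega$. The forward orbit of $\nu'$ stays in $\{x\ge1-\varepsilon\}$, so Step 1 gives $X(w(\nu'))\ge1-\varepsilon$. However, Lemma 2(b) gives $w(\nu')\le w(\nu)$, contradicting the choice of $\varepsilon$. The second assertion follows by symmetry.

*Step 3: $\Omega$ lies on the curve of fixed points.* By Steps 1 and 2, each set $\Omega\cap\mathcal C_w$ lies in the basin of $\sigma_w$. It is compact, so it is attracted uniformly. It is also mapped onto itself, so it contains no point other than $\sigma_w$. Consequently $\operatorname{dist}(\nu_t,\sigma_{w_t})\to0$.

*Step 4: $w_t$ converges.* Otherwise choose $m$ strictly between its lower and upper limits. By symmetry we may assume $m\ge x^*$. Equation (6) shows that $\sigma_m$ retains class $0$.

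For small $\eta>0$ there are arbitrarily late time intervals on which $w_t$ passes from $m-\eta$ to $m+\eta$ while staying between these values. By Step 3, Lemma 2 applies on these intervals, and their endpoint states tend to $\sigma_{m-\eta}$ and $\sigma_{m+\eta}$. Part (b) gives $1-m-\eta\ge1-m+\eta$, which is false. Thus $\nu_t\to\sigma_{w_\infty}$ for some $w_\infty$.

### C. Convergence of individual players

It remains to exclude players who keep moving between the classes. By symmetry assume $w_\infty\ge x^*$.

If $w_\infty=1$, the mirror of Lemma 2(a) holds at all late times. Since $z_t\to\infty$ in probability, it gives $\Pr(\inf_{u\ge t}z_u\le\ell)\to0$ for every large $\ell$. Hence $z_t\to\infty$ almost surely.

If $w_\infty<1$, Lemma 2(a) holds for class $0$ at all late times. The rates $B$ converge uniformly to those of $\sigma_{w_\infty}$. There $\Delta_{10}\le0$, so
$$B(\alpha)\ge(1-w_\infty)(1-X)(S_2-S_1)(1-\alpha).$$
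Fix $K$ and $\ell\ge L$, and consider a player with $z_t\le K$ at a late time $t$. With probability bounded below independently of $t$, all three of the following occur:

1. She is a defector within one unit of time.
2. She keeps defecting until $2e^{\lambda(z+\ell)}\le\frac12$. This takes a bounded time, because $v_0\to-k(1-X)<0$.
3. She never returns to $-\ell$.

By Lévy's zero–one law, $\limsup z_t\le-\ell$ almost surely on the event $\{\liminf z_t<K\}$. Letting $K,\ell\to\infty$ shows that $z_t\to+\infty$ or $z_t\to-\infty$ almost surely. The first alternative has probability $\lim\mathbb E\alpha_t=w_\infty$. This completes the proof of Theorem 2. ∎

## V. Attractiveness of consensus

### A. An exact criterion

Call a defector *tempted* if $T(\alpha)>1$, and a cooperator *fearless* if $S(\alpha)>0$. For the standard payoffs these conditions read $\alpha<\frac12$ and $\alpha>\frac12$.

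**Theorem 3.** *Under the assumptions of Theorem 2:*

1. *$x_t\to1$ if and only if tempted defectors have zero mass at every time.*
2. *$x_t\to0$ if and only if fearless cooperators have zero mass at every time.*

*In particular, $0<\lim x_t<1$ for an open and dense set of admissible initial states.*

*Proof.* Suppose that $x_t\to1$, and that at time $t_0$ a positive mass of defectors has $\alpha\le b$, where $T(b)>1$. For all times after some $t_1\ge t_0$,
$$\Delta(1,b)=(1-x)S_2-x\,[T(b)-1]<0,$$
so $A$ vanishes on $[0,b]$. A fraction at least $e^{-M(t_1-t_0)}$ of these defectors do not switch before $t_1$. Their perceptions only decrease while they defect, so they never switch at all. This contradicts $x_t\to1$.

Conversely, if $x_t\not\to1$, Theorem 2 gives a limit $\sigma_w$ with $w<1$. This state has $d>0$, so tempted defectors have positive mass at late times.

The second statement is the mirror of the first. Initial states in which both kinds of player have positive mass form an open and dense set. ∎

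This is consistent with the Lyapunov stability of $\sigma_1$: a small group of tempted defectors stays small, but it does not disappear.

The obstruction in the first paragraph of the proof needs only $v_0\le0$, so it holds for all $\mu\ge\frac12$. Its mirror holds for all $\mu\le\frac12$. For every sobering rate, therefore, at least one of the two consensus outcomes has a nowhere dense basin among admissible states.

### B. Initially identical perceptions

We now return to the square of initial conditions drawn in [1]. Take the standard payoffs and $\mu=\frac12$, and give everyone the same perception $\alpha_0$, with logit $z_0$. In the averaged model each consensus state attracts half of the square $(x_0,\alpha_0)\in(0,1)^2$. Let $\Lambda(\kappa)$ be the area that leads instead to permanent coexistence under the individual rule.

**Theorem 4.** *In this setting, full cooperation is not reached if $\alpha_0\le\frac12$. For $\alpha_0>\frac12$, define*
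$$H_\kappa(\alpha_0)=\frac1\kappa\int_0^{z_0}e^{(z_0-y)/\kappa}\tanh(y/2)\,\mathrm dy.$$
*Then*
$$x_0\ge[4\alpha_0(1-\alpha_0)]^{1/\kappa}\ \Longrightarrow\ x_t\to1\ \Longrightarrow\ x_0\ge\frac1{1+H_\kappa(\alpha_0)}. \tag{7}$$
*The mirror statements hold for full defection. Moreover,*
$$\frac12<\Lambda(1)\le\frac23,\qquad\Lambda(\kappa)\le\frac{\sqrt{\pi\kappa}}2,\qquad1-\Lambda(\kappa)\sim\frac{2(1-\ln2)}{\kappa}\quad(\kappa\to\infty).$$

*Proof.* The defectors who have never switched have positive mass at every finite time. They occupy the lowest position in the population,
$$\zeta(t)=z_0-\frac\kappa2\int_0^t(1-x_u)\,\mathrm du.$$
This function is strictly decreasing. By Theorem 3, $x_t\to1$ exactly when $\zeta(t)>0$ for all $t$. This proves the first assertion.

While $\zeta\ge0$, Eq. (4) shows that no cooperator switches, so all defectors are at $\zeta$. Put $\tau=\tanh(\zeta/2)$. Every cooperator–defector pair then satisfies $\tau\le2\Delta\le1-x+x\tau$. Dividing Eq. (2) by $\dot\zeta$ gives
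$$x\tau\le-\kappa\frac{\mathrm dx}{\mathrm d\zeta}\le x(1-x+x\tau). \tag{8}$$

If $\zeta$ reaches $0$ at a finite time, then $x<1$ at that time. The left inequality yields
$$-\kappa\ln x_0>\int_0^{z_0}\tanh(y/2)\,\mathrm dy=-\ln[4\alpha_0(1-\alpha_0)].$$
This proves the first implication in Eq. (7).

For $\rho=(1-x)/x$, the right inequality in Eq. (8) becomes $\kappa\,\mathrm d\rho/\mathrm d\zeta\le\rho+\tau$. If $x_t\to1$, then $\rho\to0$ as $\zeta$ decreases to a nonnegative limit. Integration with the factor $e^{-\zeta/\kappa}$ gives $(1-x_0)/x_0\le H_\kappa(\alpha_0)$, which is the second implication.

By symmetry, Eq. (7) gives
$$2\int_{1/2}^1\Big(1-[4\alpha(1-\alpha)]^{1/\kappa}\Big)\mathrm d\alpha\ \le\ 1-\Lambda(\kappa)\ \le\ 2\int_{1/2}^1\frac{H_\kappa}{1+H_\kappa}\,\mathrm d\alpha. \tag{9}$$
The left inequality gives $\Lambda(1)\le\frac23$. Combined with $4\alpha(1-\alpha)\le e^{-(2\alpha-1)^2}$, it also gives $\Lambda(\kappa)\le\sqrt{\pi\kappa}/2$.

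For $\kappa=1$, direct integration gives
$$1+H_1(\alpha)=2+\frac{\alpha}{1-\alpha}\,[2\ln(2\alpha)-1].$$
The function $H_1/(1+H_1)$ is increasing. Its values at $\alpha=0.6,\,0.7,\,0.8,\,0.9,\,1$ are at most $0.05,\,0.20,\,0.44,\,0.73,\,1$. The upper Riemann sum in Eq. (9) gives $1-\Lambda(1)\le0.484$.

Finally, multiply the two integrands in Eq. (9) by $\kappa$. Both tend to $g(\alpha)=-\ln[4\alpha(1-\alpha)]$. For $\kappa\ge2$ both are dominated by the integrable function $g(\alpha)\sqrt{\alpha/(1-\alpha)}$. Since $\int_{1/2}^1g\,\mathrm d\alpha=1-\ln2$, the asymptotic formula follows. ∎

Numerical evaluation of the right side of Eq. (9) places $\Lambda(1)$ between about $0.63$ and $0.67$. Thus, at the parameters of the original example, most of the square leads to an outcome absent from its phase portrait. The entire line $\alpha_0=\frac12$ leads to coexistence for every $\kappa>0$.

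The jump between the two outcomes of the averaged model also disappears. For the standard payoffs every $\sigma_w$ is stable, so Theorems 1 and 2 imply that $w_\infty$ depends continuously on the admissible initial state. For fixed $x_0$, Eq. (7) and its mirror give $w_\infty=1$ for $\alpha_0$ near $1$ and $w_\infty=0$ for $\alpha_0$ near $0$. Every intermediate level of cooperation is therefore attained as $\alpha_0$ varies. By Theorem 1, each initial condition that leads to coexistence still keeps $x_t$ away from $0$ and $1$ when $\mu$ is close enough to $\frac12$.

## VI. Discussion

Good mixing averages over a player's partners, but it does not average out her own action. In the Pub Dilemma that remaining contribution separates the perceptions of cooperators and defectors. Imitation then compares the sucker's payoff of one game with the temptation of the other. This supports coexistence even though each game alone has a dominant strategy.

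The zealots that are prescribed in models such as [8] arise here from the dynamics. When $x^*<w_\infty<1$, the rate $A$ eventually vanishes near $\alpha=0$ while $B$ stays bounded away from zero there, so almost every sober player stops buying for good. Theorem 4 also shows where the averaged model is reliable. For the standard payoffs and initially identical perceptions, its prediction of consensus fails only on an area of order at most $\sqrt\kappa$ as $\kappa\to0$.

Our results concern an infinite population, and we have not studied fixation in a finite one. Global convergence is proved for $\mu=\frac12$. For other sobering rates we have only Theorem 1 and the obstruction to consensus in Sec. V A. That obstruction uses the fact that nobody copies a lower payoff, so noisy imitation would need a separate analysis. The Drunk Prisoner of [1] also lies outside our argument, since reversing the order of the games reverses the monotonicity used in Lemma 3.

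## References

[1] A. Antonioni, L. A. Martinez-Vaquero, C. Mathis, L. Peel and M. Stella, *Individual perception dynamics in drunk games*, arXiv:1807.08635.

[2] J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown and W. C. Ratcliff, *An oscillating tragedy of the commons in replicator dynamics with game-environment feedback*, Proc. Natl. Acad. Sci. USA **113**, E7518 (2016).

[3] A. R. Tilman, J. B. Plotkin and E. Akçay, *Evolutionary games with environmental feedbacks*, Nat. Commun. **11**, 915 (2020).

[4] C. Hauert, C. Saade and A. McAvoy, *Asymmetric evolutionary games with environmental feedback*, arXiv:1807.01735.

[5] Y. Fu and P. Ramazi, *Evolutionary matrix-game dynamics under imitation in heterogeneous populations*, arXiv:2006.03438.

[6] A. Aghaeeyan and P. Ramazi, *From discrete to continuous highest-earning imitation dynamics*, arXiv:2605.09831.

[7] N. Masuda, *Evolution via imitation among like-minded individuals*, arXiv:1307.4141.

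[8] M. Mobilia, A. Petersen and S. Redner, *On the role of zealotry in the voter model*, arXiv:0706.2892.

[9] A. C. R. Martins, *Continuous opinions and discrete actions in opinion dynamics problems*, Int. J. Mod. Phys. C **19**, 617 (2008).

[10] G. Albi, M. Piu and D. N. Reynolds, *Kinetic modeling for evolutionary opinion games with replicator-driven strategies*, arXiv:2611.37567.

[11] A.-S. Sznitman, *Topics in propagation of chaos*, in Lecture Notes in Mathematics **1464** (Springer, 1991).

[12] S. Chatterjee, *A general method for lower bounds on fluctuations of random variables*, Ann. Probab. **47**, 2140 (2019).

[13] G. Butler and P. Waltman, *Persistence in dynamical systems*, J. Differential Equations **63**, 255 (1986).
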